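# Exact Community Recovery in Stochastic Block Model from an Optimal Fraction of the Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact recovery in stochastic block models (SBMs) with logarithmic degrees can be achieved at the information-theoretic limit by power-type methods, which traverse the whole graph many times. We show that a fraction of one traversal suffices, and we determine the smallest such fraction. For every SBM with a fixed number of communities and positive connection rates that lies above the limit, we give an explicit constant $\kappa^*$ such that $\kappa^* n\log n$ is a sharp threshold for the number of adjacency-list entries that must be read. The threshold is attained by an algorithm that does not know the rates or the community proportions, and that spends constant time per entry read plus $o(n\log n)$ further time. The converse holds for all adaptive algorithms on randomly ordered lists, even if all degrees are given. For two equal communities with $p=\alpha\log(n)/n$, $q=\beta\log(n)/n$ and $\sqrt\alpha-\sqrt\beta>\sqrt2$, the optimal fraction is
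$$1-\sqrt{1-\frac{2}{(\alpha-\beta)\log(\alpha/\beta)}},$$
which is always below $13.4\%$.

## 1. Introduction

The stochastic block model (SBM) is the standard setting in which to ask how much data and how much computation community detection requires. In its binary symmetric form, $n$ vertices are split into two hidden halves. Edges appear independently, with probability $\alpha\log(n)/n$ inside a half and $\beta\log(n)/n$ between the halves. The statistical side of exact recovery is well understood: the threshold is $\sqrt\alpha-\sqrt\beta=\sqrt2$ (Abbe et al., 2016; Mossel et al., 2014).

This paper concerns the computational side. Wang, Zhou and So (2020) proved that, above the threshold, a power method followed by a generalized power method succeeds with probability $1-n^{-\Omega(1)}$. Their algorithm uses $O(\log n/\log\log n)$ matrix-vector products, each of which traverses all $\Theta(n\log n)$ entries of the adjacency lists. We ask how many entries have to be read at all. We answer this question with the exact leading constant, for the general SBM, by an algorithm whose running time is proportional to what it reads.

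### 1.1. Related Works

Many efficient algorithms reach the information-theoretic limit. Abbe & Sandon (2015a;b) identified the limit for the general SBM and attained it in $n^{1+o(1)}$ time, also with unknown parameters. The method of Yun & Proutiere (2016) takes $n\,\mathrm{polylog}(n)$ time. For symmetric models, Wang et al. (2020) gave the bound $O(n\log^2n)$. Wang et al. (2021; 2022) gave $O(n\log^2n/\log\log n)$, the former for several communities and a suitable initial point. These algorithms all read the entire graph.

Closest to our question is the work on adaptive sampling. Yun & Proutiere (2019) found the optimal recovery rate, in terms of Kullback–Leibler divergences, when the learner sequentially samples interactions of vertex pairs. Basu et al. (2026) studied the binary symmetric SBM with an oracle that returns a random part of a neighborhood. They showed that $\Omega(n)$ oracle calls are necessary. For an explicit choice of parameters, they also showed that screening the vertices and re-querying the doubtful ones beats uniform querying. Their bounds do not identify the optimal constant. Adjacency lists differ from both settings because they come with their lengths. The lengths carry information about the unread edges and make those edges dependent.

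We use several known ideas. Spending extra effort only on doubtful vertices appears in Gadde et al. (2016) and Basu et al. (2026). Clustering a random induced subgraph and then extending the labels appears in Bhadra et al. (2025), among others. Our first stage combines this with degree trimming (Feige & Ofek, 2005; Le et al., 2017), the randomized block power method (Halko et al., 2011), and greedy clustering as in Gao et al. (2017). Our last stage is the degree-profiling rule of Abbe & Sandon (2015a). The converse uses the switching method (McKay, 1981) and a change of measure similar in spirit to those for top-$k$ arm identification (Chen et al., 2017; Simchowitz et al., 2017).

### 1.2. Our Contribution

We prove that the number of list entries needed for exact recovery has a sharp threshold at $\kappa^*n\log n$, where $\kappa^*$ is the value of an explicit program with one variable per community. In the setting of Wang et al. (2020), we keep the recovery condition and the success probability $1-n^{-\Omega(1)}$. Their $O(\log n/\log\log n)$ traversals are replaced by less than $0.134$ of one, the running time is $O(n\log n)$, and the leading constant of the reading cost is optimal. The proof rests on three facts.

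(i) All but $o(n)$ labels, and the parameters, can be learned in $o(n\log n)$ time.

(ii) A random sample of about $\kappa^*n\log n$ entries, together with the degrees, certifies all but $o(n)$ of these labels and certifies no wrong one.

(iii) After any adaptive algorithm has read noticeably fewer entries, the labels in some community remain too uncertain. This is so even though the known degrees and community sizes constrain the unread part of the graph.

Section 2 states the algorithm and the results. Sections 3 and 4 analyze the algorithm, and Section 5 analyzes its competitors. Section 6 proves the main results.

*Notation.* We write $\ell=\log n$ and $[n]=\{1,\dots,n\}$, and $u\sim v$ means that $uv$ is an edge. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. Throughout, $n$ is sufficiently large. Implied constants may depend on the model parameters and on a fixed tolerance $\varepsilon$. All $o(\cdot)$ terms are bounded by deterministic sequences, uniformly over vertices. We often use the following Chernoff bound, valid for a sum $X$ of independent Bernoulli variables with $\mathbb EX\le\lambda$:
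$$\mathbb P(X\ge t)\le(e\lambda/t)^t. \tag{1}$$

## 2. Main Results

Fix $K\ge2$, a probability vector $\boldsymbol\pi\in\mathbb R^K$ and a symmetric matrix $\boldsymbol Q\in\mathbb R^{K\times K}$, both with positive entries. Fix community sizes $n_a$ with $\sum_an_a=n$ and $n_a/n\to\pi_a$. Let $\mathcal X\subset[K]^n$ be the set of labelings with these sizes.

**Model 1.** *Given $\boldsymbol x^*\in\mathcal X$, the entries $\{A_{uv}:u\le v\}$ of the symmetric adjacency matrix $\boldsymbol A$ are independent, and $A_{uv}$ has law $\mathbf{Bern}(Q_{x_u^*x_v^*}\ell/n)$. Each vertex $v$ has a list of its neighbors, whose length $\deg(v)$ is available to the algorithm. A* probe *reads one chosen position of one list.*

The order of a list is arbitrary, but it may not depend on the algorithm's random choices. Time is measured with unit cost for real arithmetic, elementary functions and random draws. We write $V_a=\{v:x^*_v=a\}$ and
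$$\mu_{ac}=\pi_cQ_{ac},\qquad \mu_a=\sum_c\mu_{ac},\qquad\bar\mu=\sum_a\pi_a\mu_a.$$
The lists have about $\bar\mu n\ell$ entries in total. By (1), there is a constant $C_0$ such that all degrees are at most $\Delta:=C_0\ell$ with probability at least $1-1/n$. We assume that the model is above the information-theoretic limit of Abbe & Sandon (2015a):
$$D^+_{ab}:=\max_{\theta\in[0,1]}\sum_c\Big[(1-\theta)\mu_{ac}+\theta\mu_{bc}-\mu_{ac}^{1-\theta}\mu_{bc}^{\theta}\Big]>1\quad\text{for all }a\ne b. \tag{2}$$
For the binary symmetric SBM this says that $\sqrt\alpha-\sqrt\beta>\sqrt2$.

For $\boldsymbol s\in[0,1]^K$, put $h_a(\boldsymbol s)=\sum_c\mu_{ac}s_c$ and $\kappa(\boldsymbol s)=\sum_a\pi_a\mu_a(1-s_a)$, and let
$$I_{ab}(\boldsymbol s)=\mu_b-\mu_a+\sum_c\mu_{ac}(1-s_as_c)\log\frac{Q_{ac}}{Q_{bc}}+s_ah_a(\boldsymbol s)\log\frac{h_a(\boldsymbol s)}{h_b(\boldsymbol s)}. \tag{3}$$
The last term is defined as $0$ at $\boldsymbol s=\boldsymbol 0$. Since $|\log(h_a/h_b)|\le\max_c|\log(Q_{ac}/Q_{bc})|$, the function $I_{ab}$ is continuous. Our constant is
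$$\kappa^*=\min\big\{\kappa(\boldsymbol s):\ \boldsymbol s\in[0,1]^K,\ I_{ab}(\boldsymbol s)\ge1\text{ for all }a\ne b\big\}. \tag{4}$$
The program is feasible by Lemma 3 below.

To interpret it, let $s_a$ be the unread fraction of each list in community $a$. An edge between communities $a$ and $c$ is then missed with probability $s_as_c$. For each vertex we see how many found edges go to each community, and the degree tells us how many edges were missed. In the Poisson approximation, $I_{ab}(\boldsymbol s)\ell$ is the Kullback–Leibler divergence between the laws of these $K+1$ counts under labels $a$ and $b$.

In the following algorithm, a hat on $\mu$, $h$, $I$ or $\kappa$ means that $(\boldsymbol\pi,\boldsymbol Q)$ is replaced by its estimate. We set $N=\lceil\ell\rceil$. Ties are broken by a fixed rule, and the algorithm aborts if a step is undefined.

---
**Algorithm 1** Guess, Test and Repair

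**Input:** the lists, the number $K$, a tolerance $\varepsilon>0$.

1. Run Algorithm 2 (Section 3). It returns a small set $S$, labels $\boldsymbol y$ on $W=[n]\setminus S$, and estimates $\hat{\boldsymbol\pi},\hat{\boldsymbol Q}$.
2. Let $\hat{\boldsymbol s}$ minimize $\hat\kappa$ over the points of $\{1/N,2/N,\dots,1\}^K$ at which $\hat I_{ab}\ge1+2\varepsilon$ for all $a\ne b$.
3. For each $v\in W$, probe each position of its list independently with probability $1-\hat s_{y_v}$. An edge is *found* if at least one of its entries is probed in this step. Let $R_{vc}$ count the found edges $uv$ with $u\in W\setminus\{v\}$ and $y_u=c$. Put $R_{v0}=\deg(v)-\sum_{c=1}^KR_{vc}$.
4. For $v\in W$ with $y_v=a$, *accept* $v$ and set $\hat x_v=a$ if, for all $b\neq a$,
$$T_{vb}:=(\hat\mu_b-\hat\mu_a)\ell+\sum_{c=1}^KR_{vc}\log\frac{\hat Q_{ac}}{\hat Q_{bc}}+R_{v0}\log\frac{\hat h_a(\hat{\boldsymbol s})}{\hat h_b(\hat{\boldsymbol s})}\ \ge\ (1+\varepsilon)\ell.$$
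5. For every other $v\in W$, read its list and let $\hat x_v$ be a maximizer over $a$ of
$$-\hat\mu_a\ell+\sum_{u\in W\setminus\{v\}:\,u\sim v}\log\hat Q_{a y_u}.$$
6. Label each $v\in S$ by the rule of step 5, with $\hat x_u$ in place of $y_u$. Return $\hat{\boldsymbol x}$.

---

**Theorem 1.** *Consider Model 1 under condition (2). There are constants $\varepsilon_0,C>0$, depending only on $(\boldsymbol\pi,\boldsymbol Q)$, and an absolute constant $c_0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$.*

*(i) For every $\boldsymbol x^*\in\mathcal X$ and every ordering of the lists, with probability $1-n^{-\Omega(1)}$, Algorithm 1 returns the true partition using at most $(\kappa^*+C\varepsilon)n\log n$ probes and at most $c_0(\kappa^*+C\varepsilon)n\log n$ time.*

*(ii) Let $\boldsymbol x^*$ be uniform on $\mathcal X$, and let the lists be in independent uniformly random orders. The probability that any given algorithm returns the true partition using at most $(\kappa^*-\varepsilon)n\log n$ probes is $n^{-\Omega(1)}$. This holds even if the algorithm is adaptive, randomized and computationally unbounded, knows $\boldsymbol Q$ and the sizes $n_a$, and may also look up $n^{3/2}$ adaptively chosen entries of $\boldsymbol A$ for free.*

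Each probe takes a unit of time. So when $\kappa^*>0$ and $\varepsilon$ is small, the running time in (i) is optimal up to a factor that does not depend on the model. For symmetric models, the program (4) has a closed-form solution.

**Corollary 1.** *Let $\pi_a=1/K$, $Q_{aa}=\alpha$ and $Q_{ab}=\beta>0$ for $a\ne b$, where $\sqrt\alpha-\sqrt\beta>\sqrt K$. Then Theorem 1 holds with*
$$\kappa^*=\frac{\alpha+(K-1)\beta}{K}\left(1-\sqrt{1-\frac{K}{(\alpha-\beta)\log(\alpha/\beta)}}\right).$$
*In particular, $\kappa^*/\bar\mu<1-\sqrt3/2<0.134$.*

For example, $K=2$, $\alpha=10$ and $\beta=2$ give $\kappa^*\approx0.486$, which is $8.1\%$ of the input.

## 3. Analysis of the Subsampled Power Method

The first stage runs the power method on an induced subgraph. The subgraph is so small that $N$ iterations cost $o(n\ell)$, yet its degrees diverge. Set
$$m=\lceil n\ell^{-2/3}\rceil,\qquad d=m\ell/n=(1+o(1))\ell^{1/3},\qquad\rho=d^{7/8}/\sqrt m.$$

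---
**Algorithm 2** Subsampled Power Method

1. Draw a uniform $m$-subset $S\subset[n]$ and read the lists of its vertices.
2. In the graph induced on $S$, delete the loops, and then all edges at vertices of degree above $d^{3/2}$. Let $\boldsymbol B$ be the resulting adjacency matrix.
3. Draw a standard Gaussian matrix $\boldsymbol G\in\mathbb R^{m\times K}$. Let the columns of $\boldsymbol Z$ be an orthonormal basis of the range of $\boldsymbol B^N\boldsymbol G$. Let $\boldsymbol z_v$ be column $v$ of $\boldsymbol Z^T\boldsymbol B$.
4. Draw $N$ independent uniform *candidates* from $S$. For $a=1,\dots,K$, choose the candidate $u$ whose ball $\{v\in S:\|\boldsymbol z_v-\boldsymbol z_u\|_2\le2\rho\}$ has the most vertices outside $S_1\cup\dots\cup S_{a-1}$. Let $S_a$ consist of those vertices.
5. Set $\hat\pi_a=|S_a|/m$ and $\hat Q_{ac}=n\,\boldsymbol 1_{S_a}^T\boldsymbol B\boldsymbol 1_{S_c}/(\ell|S_a||S_c|)$.
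6. For $v\notin S$, let $k_{vc}$ be its number of neighbors in $S_c$, which is known from step 1. Let $y_v$ minimize $\sum_c|k_{vc}/d-\hat\mu_{ac}|$ over $a$.

---

Let $\boldsymbol P=(Q_{x^*_ux^*_v}\ell/n)_{u,v\in S}$. The next two lemmas are proved in the appendix.

**Lemma 1.** *With probability $1-n^{-\Omega(1)}$, we have $|S\cap V_a|=(\pi_a+o(1))m$ for all $a$, and*
$$\|\boldsymbol B-\boldsymbol P\|_2=O(d^{3/4}),\qquad\|\boldsymbol Z\boldsymbol Z^T\boldsymbol B-\boldsymbol P\|_F=O(d^{3/4}).$$

**Lemma 2.** *With probability $1-n^{-\Omega(1)}$, the sets $S_a$ can be renumbered so that each $S_a$ differs from $S\cap V_a$ in $o(m)$ vertices.*

We use this numbering from now on.

**Proposition 1.** *With probability $1-n^{-\Omega(1)}$, Algorithm 2 uses $o(n\ell)$ probes and time, the estimates $\hat{\boldsymbol\pi},\hat{\boldsymbol Q}$ are within $o(1)$ of $\boldsymbol\pi,\boldsymbol Q$, and $y_v=x_v^*$ for all but $o(n)$ vertices of $W$. Given $S$, the output is independent of the edges inside $W$.*

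*Proof.* The output is a function of the algorithm's random choices and of the set of edges meeting $S$. This gives the last claim.

Assume the conclusions of Lemmas 1 and 2. Then $\hat\pi_a=\pi_a+o(1)$ and $\boldsymbol 1_{S_a}^T\boldsymbol P\boldsymbol 1_{S_c}=(Q_{ac}+o(1))|S_a||S_c|\ell/n$. Replacing $\boldsymbol P$ by $\boldsymbol B$ changes the latter by at most $m\|\boldsymbol B-\boldsymbol P\|_2=o(m^2\ell/n)$. Hence $\hat Q_{ac}=Q_{ac}+o(1)$.

Now condition on the random choices and on the edges inside $S$. The vectors $(k_{vc})_c$, $v\in W$, are independent, and $k_{vc}$ has mean $(\mu_{x_v^*c}+o(1))d$ and variance $O(d)$. By (2), the rows of $(\mu_{ac})$ are distinct. Chebyshev's inequality therefore gives $\mathbb P(y_v\ne x^*_v)=O(1/d)$. By Hoeffding's inequality, there are at most $O(n/d)+n^{2/3}$ errors with the required probability.

When the degrees are at most $\Delta$, step 1 makes at most $m\Delta=O(n\ell^{1/3})$ probes. The matrix $\boldsymbol B$ has at most $md^{3/2}$ nonzero entries, so step 3 takes $O(Nmd^{3/2})=O(n\ell^{5/6})$ time. The other steps take $O(n+m\ell)$ time. □

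## 4. Analysis of the Test and the Repair

We first show that the slack in step 2 of Algorithm 1 is cheap. Let $D_{ab}=I_{ab}(\boldsymbol 0)$ and $\varepsilon_0=(\min_{a\ne b}D_{ab}-1)/3$.

**Lemma 3.** *We have $\varepsilon_0>0$. If $0<\varepsilon\le\varepsilon_0$ and the conclusion of Proposition 1 holds, then $\hat{\boldsymbol s}$ exists and*
$$\kappa(\hat{\boldsymbol s})\le\kappa^*+\bar\mu\varepsilon/\varepsilon_0+o(1),\qquad I_{ab}(\hat{\boldsymbol s})\ge1+2\varepsilon-o(1)\quad(a\neq b).$$

*Proof.* The function of $\theta$ in (2) is concave, vanishes at $0$, and has derivative $D_{ab}$ there. Thus $D_{ab}\ge D^+_{ab}>1$, and (4) is feasible.

Let $\boldsymbol s^*$ solve (4), and let $\lambda=\sqrt{1-\varepsilon/\varepsilon_0}$. By (3), the function $D_{ab}-I_{ab}$ is homogeneous of degree two. Hence
$$I_{ab}(\lambda\boldsymbol s^*)=(1-\lambda^2)D_{ab}+\lambda^2I_{ab}(\boldsymbol s^*)\ge1+3\varepsilon.$$
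Also, $\kappa(\lambda\boldsymbol s^*)\le\kappa^*+(1-\lambda)\bar\mu\le\kappa^*+\bar\mu\varepsilon/\varepsilon_0$. The functions $I_{ab}$ and $\kappa$ are uniformly continuous, and $\hat I_{ab}$ and $\hat\kappa$ are uniformly within $o(1)$ of them. So a grid point nearest to $\lambda\boldsymbol s^*$ is feasible in step 2, and both claims follow. □

**Lemma 4.** *With probability $1-n^{-\Omega(1)}$, every vertex has $o(\ell)$ neighbors in $S$, and every $v\in W$ has $o(\ell)$ neighbors $u\in W$ with $y_u\ne x^*_u$.*

*Proof.* For the first count, condition on $S$. For the second, condition on a first stage that satisfies Proposition 1. Each count is then a sum of independent Bernoulli variables with mean at most $\delta\ell$, where $\delta=o(1)$. By (1), it exceeds $\ell/\sqrt{\log(1/\delta)}$ with probability $n^{-\omega(1)}$. Take a union bound over the vertices. □

**Proposition 2.** *Let $0<\varepsilon\le\varepsilon_0$. With probability $1-n^{-\Omega(1)}$, every accepted vertex has $y_v=x_v^*$, all but $o(n)$ vertices of $W$ are accepted, and step 3 makes at most $(\kappa^*+\bar\mu\varepsilon/\varepsilon_0+o(1))n\ell$ probes.*

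*Proof.* Condition on a first stage that satisfies Proposition 1. Write $\boldsymbol s=\hat{\boldsymbol s}$ and $h_a=h_a(\boldsymbol s)$. Fix $v\in W$ with $y_v=a$ and $x_v^*=g$, and fix $b\ne a$.

Define $T'_{vb}$ like $T_{vb}$, but replace $R_{v0}$ by the number of unfound edges from $v$ to $W\setminus\{v\}$. On the event of Lemma 4, $|T_{vb}-T'_{vb}|=o(\ell)$.

The vertices $u\in W\setminus\{v\}$ contribute independently to $T'_{vb}$. The pair $uv$ is a found edge with probability $Q_{gx_u^*}(1-s_as_{y_u})\ell/n$, and an unfound edge with probability $Q_{gx_u^*}s_as_{y_u}\ell/n$. The weights in $T'_{vb}$ are bounded, $|S|=o(n)$, and $y_u=x_u^*$ for all but $o(n)$ vertices. Using $1+t\le e^t$, we obtain
$$\mathbb E\,e^{\theta T'_{vb}}\le n^{\psi_g(\theta)+o(1)}\qquad(|\theta|\le1),$$
where
$$\psi_g(\theta)=\theta(\mu_b-\mu_a)+\sum_c\mu_{gc}(1-s_as_c)\Big[\Big(\frac{Q_{ac}}{Q_{bc}}\Big)^\theta-1\Big]+s_ah_g\Big[\Big(\frac{h_a}{h_b}\Big)^\theta-1\Big].$$

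Suppose that $y_v$ is wrong, and take $b=g$. Then
$$\psi_b(1)=\mu_b-\mu_a+\sum_c(1-s_as_c)(\mu_{ac}-\mu_{bc})+s_a(h_a-h_b)=0.$$
Markov's inequality gives $\mathbb P\big(T'_{vb}\ge(1+\varepsilon-o(1))\ell\big)\le n^{-1-\varepsilon+o(1)}$. A union bound proves the first claim.

Suppose instead that $g=a$. Then $\psi_a(0)=0$ and $\psi_a'(0)=I_{ab}(\boldsymbol s)\ge1+2\varepsilon-o(1)$. Moreover, $|\psi_a''|$ is bounded on $[-1,1]$, uniformly in $\boldsymbol s$. For a small fixed $\theta>0$, we get
$$\mathbb P\big(T'_{vb}\le(1+\varepsilon+o(1))\ell\big)\le n^{\theta(1+\varepsilon)+\psi_a(-\theta)+o(1)}\le n^{-\theta\varepsilon/2}.$$
By Markov's inequality, with probability $1-n^{-\Omega(1)}$ at most $n^{1-\theta\varepsilon/4}$ correctly labeled vertices are rejected. Only $o(n)$ labels are wrong, so the second claim follows.

Finally, by Proposition 1, only $o(n\ell)$ entries point into $S$. The probes of the other entries form a sum of independent $[0,2]$-valued variables, one for each pair in $W$. This sum has mean $(\kappa(\boldsymbol s)+o(1))n\ell$ and variance $O(n\ell)$. Chebyshev's inequality and Lemma 3 give the third claim. □

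The repair steps use the following standard margin bound.

**Lemma 5.** *There is $\gamma>0$ such that, with probability $1-n^{-\Omega(1)}$, for all $a\ne b$ and $v\in V_a$,*
$$Y_{vb}:=(\mu_b-\mu_a)\ell+\sum_{u\ne v:\,u\sim v}\log\frac{Q_{ax_u^*}}{Q_{bx_u^*}}\ge\gamma\ell.$$

*Proof.* Let $\theta\in[0,1]$ attain the maximum in (2). Independence and $1+t\le e^t$ give $\mathbb Ee^{-\theta Y_{vb}}\le n^{-D^+_{ab}+o(1)}$. Hence $\mathbb P(Y_{vb}<\gamma\ell)\le n^{\gamma-D_{ab}^++o(1)}$. Take $\gamma=(\min_{a\neq b} D^+_{ab}-1)/2$ and apply a union bound. □

## 5. Analysis of Arbitrary Algorithms

Fix an algorithm as in Theorem 1(ii). We may assume that $\kappa^*\ge\varepsilon$. We may also assume that the algorithm stops without output rather than exceed $(\kappa^*-\varepsilon)n\ell$ probes or $n^{3/2}$ lookups.

We first simulate it in a convenient way. Let $J=\lceil4\bar\mu/\varepsilon\rceil$, and give every list entry an independent uniform *layer* in $[J]$. To *open* a layer of $v$ is to learn the set of entries in it. When the algorithm probes a new position of $v$'s list, we return a uniformly chosen entry of that list that has been opened but not yet returned. If there is none, we first open further layers of $v$, in order, until there is one.

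For any fixed graph, the entries of each list are returned in uniformly random order, independently across lists. The law of the output is therefore unchanged. We now fix all random choices of the algorithm and the simulation other than the layers. All bounds below are uniform in these choices. For any $\boldsymbol x\in[K]^n$, whether or not it lies in $\mathcal X$, let $\mathbb P_{\boldsymbol x}$ be the law of the graph and the layers under the labeling $\boldsymbol x$.

Fix $\boldsymbol x\in\mathcal X$, with communities $V_a$. At the end of the run, let $j_v$ be the number of opened layers of $v$, and put
$$\sigma_v=1-j_v/J,\qquad s_a=\frac1{n_a}\sum_{v\in V_a}\sigma_v.$$
Call a vertex *heavy* if it occurs in more than $n^{3/4}$ lookups. There are at most $2n^{3/4}$ heavy vertices. Call an edge *exposed* if it is a loop, has an entry in an opened layer, was looked up, or meets a heavy vertex. The other edges are *hidden*. Let $X_{ac}$ and $H_{ac}$ count the ordered pairs $(u,w)\in V_a\times V_c$, $u\ne w$, that form an exposed edge and a hidden edge, respectively.

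The first lemma says that adaptivity cannot bias these totals.

**Lemma 6.** *With $\mathbb P_{\boldsymbol x}$-probability $1-O(1/n)$, all degrees are at most $\Delta$, we have $\kappa(\boldsymbol s)\le\kappa^*-\varepsilon/2$, and for all $a,c$,*
$$H_{ac}=\big(\mu_{ac}s_as_c+o(1)\big)n_a\ell,\qquad X_{ac}=\big(\mu_{ac}(1-s_as_c)+o(1)\big)n_a\ell. \tag{5}$$

*Proof.* First take a deterministic $\boldsymbol j\in\{0,\dots,J\}^n$, define $\boldsymbol s$ from it, and regard the first $j_v$ layers of each $v$ as opened. Consider the following counts.

- The number of ordered pairs of distinct vertices in $V_a\times V_c$ that form an edge with neither entry opened. Its mean is $(\mu_{ac}s_as_c+o(1))n_a\ell$.
- The number of entries in layers $1,\dots,j_v-1$ of $v$, summed over $v$. Its mean is at least $(\kappa(\boldsymbol s)-\bar\mu/J-o(1))n\ell$.

Each count is a sum of independent $[0,2]$-valued variables, one per vertex pair, with total variance $O(n\ell)$. By Bernstein's inequality, it deviates from its mean by more than $n\ell^{2/3}$ with probability $\exp(-\Omega(n\ell^{1/3}))$. There are only $(J+1)^n$ vectors $\boldsymbol j$, so the estimates hold for all of them at once.

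In particular, they hold for the vector produced by the run, and for $\boldsymbol j=\boldsymbol 0$, which gives the value of $X_{ac}+H_{ac}$. Every entry in the second count was returned by a probe. Hence $\kappa(\boldsymbol s)\le\kappa^*-\varepsilon+\bar\mu/J+o(1)\le\kappa^*-\varepsilon/2$.

It remains to show that heavy vertices and lookups expose only $o(n\ell)$ further edges. When the degrees are at most $\Delta$, heavy vertices expose at most $2n^{3/4}\Delta$ edges. Call a lookup a *hit* if it reveals an edge not seen before.

Fix a vector in $\{0,\dots,\lfloor\Delta\rfloor\}^n$. Run the simulation with this vector supplied in place of the true degrees, and stop if it cannot proceed. In this run, every answer imposes separate conditions on individual vertex pairs. The conditions on a pair not yet seen to be an edge hold automatically if that pair is a non-edge. So, given the past, each lookup is a hit with probability at most $Q_{\max}\ell/n$, where $Q_{\max}=\max_{a,c}Q_{ac}$.

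The number of hits is thus dominated by a binomial variable with mean at most $Q_{\max}\ell\sqrt n$. By (1), it reaches $n$ with probability at most $(eQ_{\max}\ell/\sqrt n)^n$. A union bound over the at most $(\Delta+1)^n$ supplied vectors covers the actual run whenever the true degrees are at most $\Delta$. □

The hidden edges are dependent, because the degrees are known. The next lemma controls this dependence. Let $\mathcal F$ be the $\sigma$-field generated by the degrees, the contents of the opened layers, the lookups and their answers, the set of exposed edges, and the matrix $(H_{ac})$. The output is $\mathcal F$-measurable.

**Lemma 7.** *Fix $w_1,\dots,w_K>0$. For $\boldsymbol z\in[0,\infty)^K$, let*
$$F(\boldsymbol z)=\Big(\sum_cz_c\Big)\log\frac{\sum_cw_cz_c}{\sum_cz_c},\qquad F(\boldsymbol 0)=0.$$
*If all degrees are at most $\Delta$, then for every $a$,*
$$\sum_{v\in V_a}\log\mathbb E_{\boldsymbol x}\Big[\prod_{u:\,uv\text{ hidden}}w_{x_u}\ \Big|\ \mathcal F\Big]\ \ge\ F(H_{a1},\dots,H_{aK})-O(n). \tag{6}$$

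*Proof.* The value of $\mathcal F$ determines the number $k_v$ of hidden edges at each vertex $v$. Let $\mathcal H$ be the family of simple graphs that have degrees $(k_v)$ and block counts $(H_{ac})$, and that contain no exposed edge and no looked-up pair.

We claim that, given $\mathcal F$, the hidden graph is uniform on $\mathcal H$. Take a member of $\mathcal H$ and add the exposed edges. The probability of the resulting graph depends only on its loops and block counts, so it is the same for all members. Given this graph, the recorded value of $\mathcal F$ occurs exactly when the opened layers have their recorded contents, since the run is deterministic. That event has probability $\prod_vJ^{-o_v}\sigma_v^{\deg(v)-o_v}$, where $o_v$ is the number of opened entries of $v$. This is also the same for all members, which proves the claim.

Let $H_a=\sum_cH_{ac}=\sum_{v\in V_a}k_v$. If $H_a\le n$, then the left side of (6) and the value of $F$ are both $O(n)$. So assume that $H_a>n$.

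Fix $v\in V_a$, and list its hidden neighbors in uniformly random order as $u_1,\dots,u_{k_v}$. Condition on $u_1,\dots,u_{i-1}$. Let $\mathcal H_c$ be the set of consistent pairs (hidden graph, ordering) with $u_i\in V_c$. All consistent pairs are equally likely. We show that
$$|\mathcal H_{c'}|\,(H_{ac}-n^{4/5})\le|\mathcal H_c|\,H_{ac'}\qquad\text{for all }c,c'. \tag{7}$$
This is trivial if $c=c'$. Otherwise, take a member of $\mathcal H_{c'}$ and write $u=u_i$. Choose $(v',u')\in V_a\times V_c$ forming a hidden edge, subject to the following restriction: neither $v'$ nor $u'$ is adjacent to $v$ or $u$ in the whole graph, and neither was looked up together with $v$ or $u$. Since $u\sim v$, the restriction also excludes $u$ and $v$ themselves.

Neither $u$ nor $v$ is heavy, so at most $2\Delta+2n^{3/4}$ vertices are excluded. Each lies in at most $2\Delta$ of the ordered pairs. At least $H_{ac}-n^{4/5}$ choices therefore remain.

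Replace the edges $vu$ and $v'u'$ by $vu'$ and $v'u$, and put $u'$ in position $i$. Degrees are preserved, and so are block counts, because $v$ and $v'$ both lie in $V_a$. The new edges were absent and were not looked up. Hence the result lies in $\mathcal H_c$. The operation can be undone from the result and the ordered hidden edge $(v',u)\in V_a\times V_{c'}$. So each member of $\mathcal H_c$ arises at most $H_{ac'}$ times, which proves (7).

Summing (7) over $c'$ gives
$$\mathbb P_{\boldsymbol x}(u_i\in V_c\mid\mathcal F,u_1,\dots,u_{i-1})\ge(H_{ac}-n^{4/5})/H_a.$$
Let $\bar w=\sum_cw_cH_{ac}/H_a$. The conditional mean of $w_{x_{u_i}}$ is then at least $\bar w(1-O(n^{-1/5}))$. By iterated conditioning, the term of $v$ in (6) is at least $k_v(\log\bar w-O(n^{-1/5}))$. Sum over $v\in V_a$ and use $H_a\le n\Delta$. □

For $b\ne x_v$, let $\boldsymbol x^{vb}$ be $\boldsymbol x$ with the label of $v$ changed to $b$. Note that $\boldsymbol x^{vb}\notin\mathcal X$. Let $L_{vb}=d\mathbb P_{\boldsymbol x^{vb}}/d\mathbb P_{\boldsymbol x}$.

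**Proposition 3.** *There is a constant $\eta>0$ such that, on the event of Lemma 6,*
$$\sum_v\sum_{b\ne x_v}\mathbb E_{\boldsymbol x}[L_{vb}\mid\mathcal F]\ge n^\eta.$$

*Proof.* By (4), the continuous function $\min_{a\ne b}I_{ab}$ is less than $1$ on the compact set $\{\kappa\le\kappa^*-\varepsilon/2\}$. It is therefore at most $1-2\eta$ there, for some $\eta>0$. On the event of Lemma 6, we can thus pick $a\ne b$ with $I_{ab}(\boldsymbol s)\le1-2\eta$.

Put $w_c=Q_{bc}/Q_{ac}$. The law of the layers given the graph does not involve the labels. Hence, for $v\in V_a$ with $\deg(v)\le\Delta$,
$$L_{vb}=n^{\mu_a-\mu_b+o(1)}\prod_{u\ne v:\,u\sim v}w_{x_u}.$$
The first factor accounts for the non-edges at $v$ and for a possible loop. Split the product into exposed and hidden edges. Lemma 7 gives
$$\frac1{n_a}\sum_{v\in V_a}\log\mathbb E_{\boldsymbol x}[L_{vb}\mid\mathcal F]\ge(\mu_a-\mu_b)\ell+\frac{\sum_cX_{ac}\log w_c+F(H_{a1},\dots,H_{aK})}{n_a}-o(\ell).$$
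The function $F$ is homogeneous of degree one and uniformly continuous on bounded sets. Since $w_c\mu_{ac}=\mu_{bc}$, its value at $(\mu_{ac}s_as_c)_c$ is $s_ah_a(\boldsymbol s)\log(h_b(\boldsymbol s)/h_a(\boldsymbol s))$. By (5) and (3), the right side above equals $-(I_{ab}(\boldsymbol s)+o(1))\ell$. The inequality of arithmetic and geometric means now yields
$$\sum_{v\in V_a}\mathbb E_{\boldsymbol x}[L_{vb}\mid\mathcal F]\ge n_a\,n^{-1+2\eta-o(1)}\ge n^\eta.\qquad\square$$

## 6. Proofs of Main Results

*Proof of Theorem 1(i).* With probability $1-n^{-\Omega(1)}$, all degrees are at most $\Delta$ and the conclusions of Propositions 1 and 2 and Lemmas 4 and 5 hold. Assume this. The accepted vertices are then labeled correctly.

Let $v\in W\cap V_a$ be rejected, and let $b\neq a$. In step 5, the score of $a$ minus the score of $b$ equals $Y_{vb}+o(\ell)$. Indeed, only $o(\ell)$ neighbors of $v$ are omitted or mislabeled, and the estimation errors contribute $o(1)\cdot(\ell+\Delta)$. By Lemma 5, $\hat x_v=a$. So $\hat{\boldsymbol x}$ is correct on all of $W$. Each $v\in S$ has only $o(\ell)$ neighbors in $S$, so the same argument applies to step 6.

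Steps 1, 5 and 6 use $o(n\ell)$ probes and time, because steps 5 and 6 treat $o(n)$ vertices. Together with Proposition 2, this gives the probe bound with $C=1+\bar\mu/\varepsilon_0$.

Steps 2 and 4 take $O(n)$ time. In step 3, generate the probed positions by geometric jumps, and record each found edge at both endpoints. Then remove duplicates and form the counts $R_{vc}$, one vertex at a time, using a single marker array. This takes an absolute constant number of operations per probe, plus $O(n)$. The time bound follows. □

*Proof of Theorem 1(ii).* Let $\mathcal S_{\boldsymbol x}$ be the event that the simulation outputs the partition defined by $\boldsymbol x\in\mathcal X$. This event is $\mathcal F$-measurable. Lemma 6 and Proposition 3 therefore give
$$\mathbb P_{\boldsymbol x}(\mathcal S_{\boldsymbol x})\le O(1/n)+n^{-\eta}\sum_{v}\sum_{b\ne x_v}\mathbb E_{\boldsymbol x}\big[\boldsymbol 1_{\mathcal S_{\boldsymbol x}}L_{vb}\big]=O(1/n)+n^{-\eta}\sum_{v}\sum_{b\ne x_v}\mathbb P_{\boldsymbol x^{vb}}(\mathcal S_{\boldsymbol x}). \tag{8}$$
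Let $\mathcal X'$ be the set of all labelings $\boldsymbol x^{vb}$ with $\boldsymbol x\in\mathcal X$. Comparing multinomial coefficients gives
$$|\mathcal X'|\le|\mathcal X|\sum_{a\ne b}\frac{n_a}{n_b+1}=O(|\mathcal X|).$$
The pair $(\boldsymbol x,\boldsymbol x^{vb})$ determines $(v,b)$, and any output matches at most $K!$ labelings. Hence
$$\sum_{\boldsymbol x\in\mathcal X}\sum_{v}\sum_{b\ne x_v}\mathbb P_{\boldsymbol x^{vb}}(\mathcal S_{\boldsymbol x})\le\sum_{\boldsymbol x'\in\mathcal X'}\sum_{\boldsymbol x\in\mathcal X}\mathbb P_{\boldsymbol x'}(\mathcal S_{\boldsymbol x})\le K!\,|\mathcal X'|.$$
Average (8) over $\boldsymbol x\in\mathcal X$, and then over the random choices fixed in Section 5. The success probability is $O(n^{-1}+n^{-\eta})$. □

*Proof of Corollary 1.* Taking $\theta=1/2$ in (2) gives $D^+_{ab}\ge(\sqrt\alpha-\sqrt\beta)^2/K>1$, so Theorem 1 applies. All the $D_{ab}$ equal $D:=(\alpha-\beta)\log(\alpha/\beta)/K$. We use the elementary inequality
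$$\log(\alpha/\beta)\ge2(\alpha-\beta)/(\alpha+\beta). \tag{9}$$
Applied to $\sqrt\alpha$ and $\sqrt\beta$, it gives $D\ge4(\sqrt\alpha-\sqrt\beta)^2/K>4$. Thus $t^*:=\sqrt{1-1/D}>\sqrt3/2$.

For a constant vector $\boldsymbol s=t\boldsymbol 1$, we have $I_{ab}(\boldsymbol s)=(1-t^2)D$. So $t^*\boldsymbol 1$ is feasible, and $\kappa^*\le\bar\mu(1-t^*)$. It remains to show that any $\boldsymbol s$ whose coordinates have mean above $t^*$ is infeasible.

Write the two largest coordinates of such a vector as $s_a=t(1+z)$ and $s_b=t(1-z)$. Then $t>t^*$ and $0\le z\le1/t-1<1/6$. By (3),
$$D-I_{ab}(\boldsymbol s)=s_a\Big[\frac{\alpha s_a-\beta s_b}{K}\log\frac\alpha\beta-h_a\log\frac{h_a}{h_b}\Big].$$
Let $\delta=h_a-h_b=2(\alpha-\beta)tz/K$. By (9), the first term in the brackets is
$$tD+\frac{tz(\alpha+\beta)}K\log\frac\alpha\beta\ \ge\ tD+\delta.$$
For the second term, use $(1+r)\log(1+r)\le r+r^2/2$ for $r\ge0$, the bound $h_b\ge(\alpha+\beta)t(1-z)/K$, and (9). These give
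$$h_a\log\frac{h_a}{h_b}\le\delta+\frac{\delta^2}{2h_b}\le\delta+\frac{tDz^2}{1-z}.$$
Therefore
$$D-I_{ab}(\boldsymbol s)\ge t^2D(1+z)\Big(1-\frac{z^2}{1-z}\Big)\ge t^2D>D-1,$$
where the second inequality uses $z<1/6$. So $I_{ab}(\boldsymbol s)<1$, and $\kappa^*=\bar\mu(1-t^*)$. □

## 7. Concluding remarks

We have determined, to leading order, how much of an SBM graph must be read to recover its communities exactly. The bound is attained with constant work per entry and no knowledge of $\boldsymbol\pi$ or $\boldsymbol Q$. The program (4) also shows when an arbitrarily small fraction suffices: $\kappa^*=0$ exactly when $\mu_b-\mu_a+\mu_a\log(\mu_a/\mu_b)\ge1$ for all $a\ne b$.

The results are asymptotic, the $o(1)$ terms decay slowly, and we report no experiments. The upper bound holds for every list order, and the converse shows that no algorithm with such a guarantee does better. An algorithm that is promised sorted lists is not covered by the converse, and its optimal constant may be smaller. That case, the boundary case of (2), and a growing number of communities are left open.

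## Appendix

### A. Proofs of the Technical Results in Section 3

**1. Proof of Lemma 1**

The claim on $|S\cap V_a|$ follows from Hoeffding's inequality for sampling without replacement. Condition on such a set $S$.

We use the following case of Le et al. (2017, Theorem 2.1 in the arXiv version). Let $\boldsymbol A_0$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probabilities $p_{uv}$, and let $d_0=m\max p_{uv}$. Then the following holds with probability at least $1-1/m$. If the edges at any set of at most $10m/d_0$ vertices are deleted, and the result has adjacency matrix $\boldsymbol A'$ and maximum degree $d'$, then
$$\|\boldsymbol A'-\mathbb E\boldsymbol A_0\|_2\le C'(\sqrt{d_0}+\sqrt{d'}),$$
where $C'$ is an absolute constant.

Apply this to the loopless graph induced on $S$, for which $d_0=Q_{\max}d$. Let $t=\lceil m/d^2\rceil$, so that $t\le10m/d_0$. If some $t$ vertices all have degree above $d^{3/2}$, then at least $td^{3/2}/2$ edges meet them. By (1) and a union bound, this has probability at most
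$$(ed^2)^t\big(2eQ_{\max}/\sqrt d\big)^{td^{3/2}/2}\le e^{-t}.$$
Otherwise the theorem applies with $d'\le d^{3/2}$. Since $\|\mathbb E\boldsymbol A_0-\boldsymbol P\|_2=O(\ell/n)$, we obtain $\|\boldsymbol B-\boldsymbol P\|_2=O(d^{3/4})$.

Let $r$ be the rank of $\boldsymbol Q$, and let $\boldsymbol\Pi$ be the diagonal matrix with entries $|S\cap V_a|/m$. The nonzero eigenvalues of $\boldsymbol P$ are those of $d\,\boldsymbol\Pi^{1/2}\boldsymbol Q\boldsymbol\Pi^{1/2}$. There are $r$ of them, each of magnitude $\Theta(d)$. By Weyl's inequality, $\boldsymbol B$ has an eigendecomposition
$$\boldsymbol B=\boldsymbol U_1\boldsymbol\Lambda_1\boldsymbol U_1^T+\boldsymbol U_2\boldsymbol\Lambda_2\boldsymbol U_2^T,$$
where $\boldsymbol\Lambda_1$ holds $r$ eigenvalues of magnitude $\Theta(d)$ and $\|\boldsymbol\Lambda_2\|_2=O(d^{3/4})$.

Let $\boldsymbol G'$ consist of the first $r$ columns of $\boldsymbol G$, and put $\boldsymbol G_i=\boldsymbol U_i^T\boldsymbol G'$. Then $\boldsymbol G_1$ is an $r\times r$ standard Gaussian matrix. Each row of its inverse has norm distributed as $1/|\xi|$, with $\xi$ standard normal. So $\|\boldsymbol G_1^{-1}\|_2\le n$ with probability $1-O(1/n)$. By Markov's inequality, $\|\boldsymbol G_2\|_F\le n$ with probability $1-O(1/n)$. The columns of
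$$\boldsymbol B^N\boldsymbol G'\boldsymbol G_1^{-1}\boldsymbol\Lambda_1^{-N}=\boldsymbol U_1+\boldsymbol U_2\boldsymbol\Lambda_2^N\boldsymbol G_2\boldsymbol G_1^{-1}\boldsymbol\Lambda_1^{-N}$$
lie in the range of $\boldsymbol Z$. Hence
$$\|(\boldsymbol I-\boldsymbol Z\boldsymbol Z^T)\boldsymbol U_1\|_2\le n^2\big(O(d^{-1/4})\big)^N\le1/n.$$
It follows that $\|\boldsymbol B-\boldsymbol Z\boldsymbol Z^T\boldsymbol B\|_2=O(d^{3/4})$. The matrix $\boldsymbol Z\boldsymbol Z^T\boldsymbol B-\boldsymbol P$ therefore has spectral norm $O(d^{3/4})$. Its rank is at most $2K$, which gives the Frobenius bound. □

**2. Proof of Lemma 2**

Assume the conclusion of Lemma 1. Call $v\in S$ *good* if $\boldsymbol Z\boldsymbol z_v$ is within $\rho$ of column $v$ of $\boldsymbol P$, and *bad* otherwise. The number of bad vertices is $k_0=O(d^{3/2}/\rho^2)=O(md^{-1/4})$.

Columns of $\boldsymbol P$ from the same community coincide. Columns from different communities are at distance $\Omega(d/\sqrt m)$, because the rows of $\boldsymbol Q$ are distinct. This distance exceeds $6\rho$. Since multiplication by $\boldsymbol Z$ preserves distances, we obtain two facts:

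- Each ball in step 4 contains good vertices from at most one community.
- The ball around a good vertex contains all good vertices of its community.

With probability at least $1-K(1-\min_a\pi_a/2)^N=1-n^{-\Omega(1)}$, every community has a good candidate. Assume this. We show by induction that each $S_a$ takes its good vertices from a community not used before, and contains all but at most $k_0$ good vertices of that community.

At step $a$, every unused community has a candidate whose ball offers all of its good vertices, and there are $\Omega(m)$ of these. A ball with no good vertex from an unused community offers at most $2k_0=o(m)$ new vertices. So the chosen ball contains good vertices of an unused community. By maximality, it offers at least as many vertices as that community has good ones, and at most $k_0$ of the vertices it offers are bad. This completes the induction. Each $S_a$ thus differs from its community's part of $S$ in at most $2k_0=o(m)$ vertices. □
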